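\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\tr{\mathop{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Two layers of entangling gates are necessary and sufficient for the direct reconstruction of density matrix elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows estimate any $K$ elements of an $n$-qubit density matrix from one reusable dataset of $O(\log K/\epsilon^2)$ samples. We determine the circuit depth that this task requires. Two layers of two-qubit gates suffice for every $n$. An explicit random circuit with at most $n-1$ such gates, no ancillas and no feed-forward estimates any $K$ elements from $O(\log(1/\epsilon)\log K/\epsilon^2)$ samples, and all $4^n$ elements from $O(\log^2(1/\epsilon)/\epsilon^2)$ samples. Fewer layers do not suffice. With settings chosen in advance, the optimal sample complexity is $\exp\Theta(n^{1/3}\log^{2/3}(1/\epsilon))$ for one layer and $\exp\Theta(\sqrt{n\log(1/\epsilon)})$ for single-qubit measurements. On a nearest-neighbor line, depth $O(\log(1/\epsilon))$ attains the rate $O(\log K/\epsilon^2)$ for every $n$. These savings are specific to matrix elements: general fidelity estimation needs exponentially many samples at every constant depth.
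\end{abstract}

\maketitle

\section{Introduction}

The off-diagonal elements of a density matrix carry the coherence of a quantum state, and an experiment often needs only some of them. Direct measurement protocols (DMPs)~\cite{lundeen,thekkadath,calderaro} access such an element without full tomography, using a measurement setting tailored to it.

Randomized measurements remove the tailoring. Morris and Daki\'c~\cite{morris}, using mutually unbiased bases (MUBs), and Wang~\cite{wang}, using classical shadows~\cite{huang}, showed that one dataset of $O(\log K/\epsilon^2)$ samples determines any $K$ elements to additive error $\epsilon$. The elements may be named after the experiment. Wang calls this property global estimation, and the protocol DMP-ST. Its circuits contain $O(n^2)$ gates on $n$ qubits. Whether it can be used on large systems depends on how far these circuits can be simplified.

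Earlier work approaches this question from two sides. If the setting may depend on the target, single-qubit measurements~\cite{lee} or one fan-out gate~\cite{chang} are enough, but the data then serve only some of the elements. On the other side are shallow versions of general-purpose shadows~\cite{bertoni}. Depth $O(\log(n/\epsilon))$ on a line suffices~\cite{schuster}, as do two layers of Clifford blocks of logarithmic size~\cite{cho}, and MUBs admit ancilla-free circuits of depth $O(\log n)$~\cite{logmub}. Diagonal Clifford circuits have also been used~\cite{park}, including a sparse ensemble for constant-depth estimation~\cite{zhang}. Section~\ref{sec:compare} shows that neither general-purpose shadows nor diagonal circuits can give the result below with a fixed number of ancilla-free two-qubit layers.

In this work, we find the sample complexity of global estimation at every depth. Let $N_t$ be the number of copies needed to estimate all elements with $t$ layers of two-qubit gates, and let $L=\ln(1/\epsilon)$. We prove that
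\[
N_0=e^{\Theta(n^{1/2}L^{1/2})},\qquad N_1=e^{\Theta(n^{1/3}L^{2/3})},\qquad N_2=O(L^2/\epsilon^2).
\]
Every protocol needs $\Omega(1/\epsilon^2)$ copies, so further layers can save only logarithmic factors. The lower bounds allow arbitrary gates and arbitrary post-processing. They hold even for a single element named after the measurement.

The two-layer circuit scrambles fixed pairs of qubits and joins the pairs, in a random order, by Bell measurements. As in teleportation-based constant-depth circuits~\cite{terhal}, the Bell measurements carry parities across the whole system. Only two bits cross each link, so the natural estimator is biased. The key fact is that the whole bias is governed by one real number, which can be computed from the setting and has positive density around zero. Polynomial reweighting then removes the bias at logarithmic cost. For zero and one layer we adapt the extrapolation and moment-matching methods of classical population recovery~\cite{moitra,de,polyanskiy}. We combine them with a quantum trade-off: a local measurement that reveals a bit also damps the coherences that flip it.

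\section{Sample complexity of direct measurement at fixed depth}

\subsection{Measurement Model and Main Result}

Let $d=2^n$, and label the computational basis by $\F_2^n$. Throughout, $L=\ln(1/\epsilon)\ge6$ and $0<\delta\le1/3$.

A \emph{depth-$t$ measurement} applies $t$ layers of two-qubit gates to one copy of $\rho$ and reads out every qubit. The gates in a layer act on arbitrary disjoint pairs. Single-qubit gates are free, and there are no ancillas. A protocol is \emph{global} if its settings, which may be random and correlated, depend neither on the targets nor on earlier outcomes. Let $N_t(n,\epsilon)$ be the least number of copies with which a global depth-$t$ protocol achieves $\max_{j,k}|\tilde\rho_{jk}-\rho_{jk}|\le\epsilon$ with probability at least $2/3$, for every $\rho$.

\begin{theorem}\label{thm:main}
For $6\le L\le n$, with absolute implied constants,
\begin{align*}
\ln N_0(n,\epsilon)&=\Theta(n^{1/2}L^{1/2}),\\
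\ln N_1(n,\epsilon)&=\Theta(n^{1/3}L^{2/3}),\\
\Omega(1/\epsilon^2)\le N_t(n,\epsilon)&\le O(L^2/\epsilon^2)\qquad(t\ge2).
\end{align*}
\end{theorem}

This follows from Theorems~\ref{thm:two}, \ref{thm:lower} and \ref{thm:upper}, together with the elementary bound
\begin{equation}\label{eq:trivial}
N\ge \frac{1}{81\epsilon^2}\ge e^L,
\end{equation}
which holds for all measurements. To see it, consider $\frac12(I\pm3\epsilon X)\otimes|0\rangle\langle0|^{\otimes(n-1)}$. One off-diagonal element differs by $3\epsilon$, so the $N$-fold tensor powers must have trace distance at least $1/3$. By multiplicativity of the fidelity, this distance is at most $\sqrt{1-(1-9\epsilon^2)^N}\le3\epsilon\sqrt N$.

\subsection{Matrix Elements from Pauli Strings}

Fix a target $\rho_{jk}$ and put $D=j+k$. We identify a binary string with its support, and write $X^D=\bigotimes_iX^{D_i}$ and $Z^z=\bigotimes_iZ^{z_i}$. All our upper bounds use the following estimator. The case of uniform $z$ and $W=1$ is the selected-entry estimator of Ref.~\cite{lee}.

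\begin{lemma}\label{lem:pauli}
Suppose that a random setting, possibly with extra classical randomness, determines a real weight $W$ and a string $z$. Suppose that $X^DZ^z$ is diagonal in the measured basis whenever $W\ne0$, and let $\lambda$ be its observed eigenvalue. Define
\[
\hat\rho_{jk}=W(-1)^{z\cdot j}\lambda,\qquad \varphi(u)=\E\big[W(-1)^{u\cdot z}\big].
\]
Then $|\hat\rho_{jk}|=|W|$ and
\begin{equation}\label{eq:bias}
|\E\hat\rho_{jk}-\rho_{jk}|\le\max_u|\varphi(u)-\delta_{u,0}|.
\end{equation}
If each of $K$ targets has such an estimator, with right-hand side at most $\epsilon/2$ and $\E W^2\le V$, then $O(V\log(K/\delta)/\epsilon^2)$ samples estimate all of them to error $\epsilon$ with probability $1-\delta$.
\end{lemma}

\begin{proof}
Given the setting, $\lambda$ has modulus one and mean $\tr(\rho X^DZ^z)=\sum_y(-1)^{z\cdot y}\rho_{y,y+D}$. Substituting $y=j+u$ gives
\[
\E\hat\rho_{jk}=\sum_u\varphi(u)\,\rho_{j+u,k+u}.
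\]
Positivity gives $\sum_u|\rho_{j+u,k+u}|\le\frac12\sum_u(\rho_{j+u,j+u}+\rho_{k+u,k+u})=1$, which proves Eq.~\eqref{eq:bias}. For the last claim, apply median-of-means estimation to the real and imaginary parts and take a union bound.
\end{proof}

For a symmetric binary matrix $A$, let $P_A$ apply the phase gate $S$ to each qubit $i$ with $A_{ii}=1$, and $CZ$ to each pair with $A_{ii'}=1$. Then $P_A^\dagger X^DP_A\propto X^DZ^{AD}$.

If $A$ is uniform and $D\neq0$, then $AD$ is uniform. Indeed, for $u\neq0$ the linear form $A\mapsto u\cdot AD$ is nonzero: test it on one diagonal entry if $u$ and $D$ overlap, and on one symmetric pair of entries otherwise. Thus $P_A$ followed by $X$ readout gives $\varphi(u)=\delta_{u,0}$ with $W=1$ for every $D\ne0$. For $D=0$, the computational basis with a uniform $z$ does the same.

\section{Estimating multiple density matrix elements with two layers of gates}

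\subsection{The Measurement Circuit}

We define the circuit for blocks of $2c$ qubits. The two-layer protocol has $c=1$.

We may assume that $2c$ divides $n$ and that $D\ne0$. To arrange this, split the qubits into a main register and a remainder of fewer than $2c$ qubits, and toss a fair coin for each register. On heads, read the register in the computational basis. On tails, use the circuit below for the main register, and a uniform $P_A$ with $X$ readout for the remainder. For a given target, the suitable outcome is heads if $D$ vanishes on the register, and tails otherwise. Double the register's weight on the suitable outcome and set it to zero on the other. Finally multiply the two weights and concatenate the two strings $z$. The functions $\varphi$ multiply, so the bias bound does not increase, and $\E W^2$ grows by a factor of at most four.

Divide the qubits into $M=n/(2c)$ fixed blocks, and number the blocks in some order. Block $i$ consists of two $c$-qubit registers $a_i$ and $b_i$. The circuit has two stages.
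\begin{enumerate}
\item Independently for each block, draw a uniform symmetric $2c\times2c$ binary matrix $A_i$ and a uniform $G_i\in\mathrm{GL}_{2c}(\F_2)$. Apply $P_{A_i}$, then $|y\rangle\mapsto|G_iy\rangle$, then Hadamard gates on $b_i$, and then qubitwise CNOT gates from $b_i$ to $a_i$.
\item For $i<M$, measure $a_i$ and $b_{i+1}$ qubitwise in the Bell basis. Measure $a_M$ in the $X$ basis and $b_1$ in the $Z$ basis.
\end{enumerate}
For $c=1$, the first stage is one two-qubit gate per block. The circuit then has depth two and $n-1$ two-qubit gates.

\begin{lemma}\label{lem:circuit}
Let $D_i$ be the restriction of $D$ to block $i$, and write $G_iD_i=(\alpha_i,\beta_i)$ with $\alpha_i,\beta_i\in\F_2^c$. Then $X^DZ^z$ is diagonal in the measured basis, where
\begin{equation}\label{eq:z}
z_i=G_i^{\mathsf T}v_i+A_iD_i,\qquad v_i=\Big(\sum_{i'>i}\beta_{i'},\ \sum_{i'<i}\alpha_{i'}\Big).
\end{equation}
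\end{lemma}

\begin{proof}
After the maps $G_i$, the circuit consists of $c$ parallel copies of one circuit. Consider one copy. The second stage measures $X_{a_i}X_{b_{i+1}}$, $Z_{a_i}Z_{b_{i+1}}$, $X_{a_M}$ and $Z_{b_1}$. Pulling back through the CNOT and Hadamard gates of a block sends
\[
X_a\mapsto X_a,\qquad Z_a\mapsto Z_aX_b,\qquad X_b\mapsto X_aZ_b,\qquad Z_b\mapsto X_b.
\]
The measured operators become $X_{a_i}X_{a_{i+1}}Z_{b_{i+1}}$, $Z_{a_i}X_{b_i}X_{b_{i+1}}$, $X_{a_M}$ and $X_{b_1}$. Their telescoping products include
\[
X_{a_i}\prod_{i'>i}Z_{b_{i'}}\qquad\text{and}\qquad X_{b_i}\prod_{i'<i}Z_{a_{i'}}.
\]
Multiplying these according to $\alpha_i$ and $\beta_i$ shows that $\bigotimes_iX^{G_iD_i}Z^{v_i}$ is measured. Pulling back through the maps $G_i$ gives $\bigotimes_iX^{D_i}Z^{G_i^{\mathsf T}v_i}$. Pulling back through the $P_{A_i}$ gives Eq.~\eqref{eq:z}, up to a known phase.
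\end{proof}

Call block $i$ \emph{active} if $D_i\ne0$, and call $v_i$ the \emph{signal} at block $i$. The signals depend only on the order and on the matrices $G_i$ of the active blocks. Given these data, the strings $z_i$ are independent, with the following distributions:
\begin{itemize}
\item On an active block, $z_i$ is uniform.
\item On an inactive block with $v_i\ne0$, it is uniform among the nonzero strings.
\item On an inactive block with $v_i=0$, it is zero.
\end{itemize}

\subsection{Estimating Off-diagonal Elements at Depth Two}

Now set $c=1$. Give each block an independent uniform position in $[0,1]$, record the positions, and order the blocks by them.

Suppose that $w\ge1$ blocks are active. Their positions cut $[0,1]$ into $w+1$ gaps, and the signal at an inactive block depends only on its gap. Let $y$ be the total length of the gaps with zero signal, and put
\[
x=y-\frac{1-y}{3}=\frac{4y-1}{3}.
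\]
Condition on the positions and matrices $G_i$ of the active blocks. The strings $z_i$ are again independent. An inactive block sees zero signal with probability $y$, and every nontrivial character of $\F_2^2$ has mean $-1/3$ on the nonzero strings. Hence
\begin{equation}\label{eq:power}
\E\big[(-1)^{u\cdot z}\,\big|\,x\big]=
\begin{cases}
0,&u\text{ is nonzero on an active block},\\
x^r,&\text{otherwise, if $u$ is nonzero on exactly $r$ blocks}.
\end{cases}
\end{equation}
We therefore want a weight $W(x)$ with $\E[Wx^r]\approx\delta_{r,0}$. Such a weight exists because $x$ has a density on both sides of zero.

\begin{lemma}\label{lem:density}
Let $\sigma=1/(6\sqrt w)$. On $[-\sigma,\sigma]$, the variable $x$ has a density $f_w\ge\gamma/(2\sigma)$, where $\gamma>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Renumber the active blocks $1,\dots,w$ by position. Their labels $(\alpha_i,\beta_i)$ are independent uniform nonzero vectors, and they are independent of the gap lengths. The signal in gap $g\in\{0,\dots,w\}$ is
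\[
v^{(g)}=\Big(\sum_{i>g}\beta_i,\ \sum_{i\le g}\alpha_i\Big).
\]
Let $J$ count the zero signals. Consecutive signals differ, so $J\le w$. Also
\[
\Pr[J\ge1]\ge\Pr[v^{(0)}=0]=\tfrac12\big(1+(-\tfrac13)^w\big)\ge\tfrac13.
\]

Summing over the three nontrivial characters $\chi$ of $\F_2^2$, we have
\[
J-\frac{w+1}{4}=\frac14\sum_\chi\sum_g\chi(v^{(g)}).
\]
Independence of the labels gives $\E[\chi(v^{(g)})\chi(v^{(g')})]=(-1/3)^{|g-g'|}$. All partial sums of $\sum_{i\ge1}(-1/3)^i$ are negative, so $\E\big(\sum_g\chi(v^{(g)})\big)^2\le w+1$. Thus $\E(J-(w+1)/4)^2\le9(w+1)/16$. By Chebyshev's inequality, with probability at least $1/3-1/16>1/4$,
\begin{equation}\label{eq:goodJ}
1\le J\le w,\qquad |J-(w+1)/4|\le3\sqrt{w+1}.
\end{equation}

If $J=0$, then $x=-1/3$ lies outside $[-\sigma,\sigma]$. Given $J\ge1$, the variable $y$ is a sum of $J$ of the $w+1$ uniform spacings. It has the beta density
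\[
w\binom{w-1}{J-1}y^{J-1}(1-y)^{w-J}=w\Pr[\mathrm{Bin}(w-1,y)=J-1].
\]
The condition $|x|\le\sigma$ means $|y-1/4|\le1/(8\sqrt w)$. Together with Eq.~\eqref{eq:goodJ}, it gives $y\in[1/8,3/8]$ and $|J-1-(w-1)y|\le5\sqrt w$. The binomial probability is then $\Omega(1/\sqrt w)$ uniformly, by Stirling's formula for large $w$ and by positivity for the finitely many other $w$. Averaging over $J$ gives $f_w=\Omega(\sqrt w)$, as required.
\end{proof}

\begin{theorem}\label{thm:two}
For every $n$, the ensemble above has depth at most two and does not depend on $\epsilon$ or on the targets. With probability $1-\delta$, it estimates to additive error $\epsilon$:
\begin{enumerate}
\item any $K$ elements, from $O\big(\min\{L,n\}\log(K/\delta)/\epsilon^2\big)$ samples;
\item all $d^2$ elements, from $O\big(L\log(1/(\epsilon\delta))/\epsilon^2\big)$ samples, some of them taken in the computational basis.
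\end{enumerate}
Moreover, every element has an exactly unbiased estimator with second moment $O(n)$.
\end{theorem}

\begin{proof}
\textit{(1) Any $K$ elements.} Let $p_i$ be the Legendre polynomials, and set
\[
Q_R(s)=\sum_{i=0}^R(2i+1)p_i(0)p_i(s).
\]
Orthogonality gives $\frac12\int_{-1}^1Q_R(s)s^r\,ds=\delta_{r,0}$ for $r\le R$. The odd $p_i$ vanish at zero, and $p_{2i}(0)^2=\big(4^{-i}\binom{2i}{i}\big)^2\le1/(2i+1)$. Hence
\[
\frac12\int_{-1}^1Q_R(s)^2\,ds=\sum_{i=0}^R(2i+1)p_i(0)^2\le R+2.
\]
Choose the weight
\begin{equation}\label{eq:weight}
W=\frac{Q_R(x/\sigma)}{2\sigma f_w(x)}\quad\text{if }|x|\le\sigma,\qquad W=0\quad\text{otherwise}.
\end{equation}
Lemma~\ref{lem:density} gives $\E W^2\le(R+2)/\gamma$. Furthermore,
\[
\E[Wx^r]=\frac{\sigma^r}{2}\int_{-1}^1Q_R(s)s^r\,ds.
\]
This equals $\delta_{r,0}$ for $r\le R$. For $r>R$, the Cauchy--Schwarz inequality bounds its modulus by $6^{-R-1}\sqrt{R+2}\le e^{-R}/2$.

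By Eq.~\eqref{eq:power}, the bias is at most $\epsilon/2$ when $R=\lceil L\rceil$. It is zero when $R=M$, because $r\le M$. Taking the smaller value of $R$ in Lemma~\ref{lem:pauli} proves the first claim. Taking $R=M$ gives the unbiased estimator.

\textit{(2) All elements.} We use the familiar fact that small diagonal elements force small off-diagonal ones (see, e.g., Ref.~\cite{lee}). Measure $N'=\lceil\epsilon^{-2}\ln(2/(\delta\epsilon^2))\rceil$ further copies in the computational basis, and let $\mathcal S$ be the set of outcomes. At most $\epsilon^{-2}$ strings have $\rho_{jj}>\epsilon^2$, and with probability at least $1-\delta/2$ they all lie in $\mathcal S$. In that case $|\rho_{jk}|\le\sqrt{\rho_{jj}\rho_{kk}}\le\epsilon$ outside $\mathcal S\times\mathcal S$, and we output zero there. The remaining $K\le N'^2$ targets are independent of the other data, so part (1) applies with failure probability $\delta/2$. The set $\mathcal S$ is used only in post-processing, so the protocol is global.
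\end{proof}

\subsection{Nearest-Neighbor Circuits}

The random order requires gates between distant qubits in the second layer. On a line, we fix the order and widen the signal instead.

\begin{theorem}\label{thm:line}
Ancilla-free nearest-neighbor Clifford circuits of depth $O(L)$ on a line estimate any $K$ elements to error $\epsilon$, with probability $1-\delta$, from $O(\log(K/\delta)/\epsilon^2)$ samples. The protocol is global, and neither bound depends on $n$.
\end{theorem}

\begin{proof}
Arrange the registers as $b_1,a_1,b_2,a_2,\dots$, followed by the remainder. Each stage consists of disjoint Clifford operations on at most $2c$ consecutive qubits. Every such operation has a nearest-neighbor circuit of depth $O(c)$~\cite{maslov}.

Take $W=1$. Then $\varphi(0)=1$, and $\varphi(u)=0$ if $u$ is nonzero on an active block. For any other $u$, choose an inactive block $i$ with $u_i\neq0$. Averaging first over $G_i$ gives
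\[
|\varphi(u)|\le\Pr[v_i=0]+\frac1{4^c-1}.
\]
Fix the labels of all but one active block. The event $v_i=0$ prescribes $c$ bits of the remaining label, so its probability is at most $2^c/(4^c-1)$. Thus $|\varphi(u)|\le1/(2^c-1)$. Choose $c=\lceil\log_2(1+2/\epsilon)\rceil$ and apply Lemma~\ref{lem:pauli}.
\end{proof}

\subsection{Full Tomography and Computational Complexity}

Averaging $N$ of the unbiased estimates in Theorem~\ref{thm:two} gives $\E\|\tilde\rho-\rho\|_F^2=O(nd^2/N)$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$, trace distance $\epsilon$ is reached with constant probability from $O(d^3\log d/\epsilon^2)$ samples. The full-tomography bound of Ref.~\cite{wang} therefore also holds for our two-layer ensemble.

The post-processing is efficient. For one sample and one target, $z$ and $x$ are computed by prefix sums, and $\lambda$ by propagating one Pauli string through $O(n)$ gates. The law of $J$ is tabulated once in $O(w^2)$ operations, by dynamic programming over the initial signal, the current signal and the count. The density $f_w$ is then an explicit mixture of beta densities. Each estimate costs $O(n)$ arithmetic operations per sample.

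\section{Sample complexity with fewer than two layers}

\subsection{Lower Bounds}

The hard states hide one coherence among many others that flip the same qubits. Their coefficients come from the following moment-matching lemma. We write $\|\nu\|$ for the total variation norm of a signed measure.

\begin{lemma}\label{lem:moments}
Let $r\ge1$ and $m\ge n/2$ be integers, and let $\theta_0\le1/2$ satisfy $n\theta_0\ge144r$. Put $R=\lfloor\sqrt{rn\theta_0}/12\rfloor$. There is a signed measure $\nu$ on $[0,\theta_0]$, with $\|\nu\|\le1$, that annihilates all polynomials of degree at most $R$ and satisfies
\[
\int(1-\theta)^m\,d\nu(\theta)\ge16^{-r}/4.
\]
\end{lemma}

\begin{proof}
Substitute $\theta=\theta_0(1-\cos\phi)/2$. Then $(1-\theta)^m=\E e^{i\Sigma\phi}$, where $\Sigma$ is a sum of $m$ independent steps. Each step equals $\pm1$ with probability $\theta_0/4$ each, and is zero otherwise.

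Let $\mathcal F_R$ be the Fej\'er probability measure on the circle, with Fourier coefficients $\max\{1-|h|/R,0\}$. The coefficients of $\delta_0-2\mathcal F_{2R}+\mathcal F_R$ are nonnegative, vanish for $|h|\le R$, and equal one for $|h|\ge2R$. Let $\nu$ be one quarter of the image of this measure under $\phi\mapsto\theta$. Then $\|\nu\|\le1$, the required moments vanish, and
\[
\int(1-\theta)^m\,d\nu\ge\tfrac14\Pr[|\Sigma|\ge2R].
\]

Form $r$ groups of $\lfloor m/r\rfloor\ge n/(4r)$ steps. A group sum has variance $v\ge n\theta_0/(8r)\ge1$ and fourth moment at most $v+3v^2\le4v^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt v/2$ with probability at least $1/16$. The unused steps have a nonnegative sum with probability at least $1/2$. Since $r\sqrt v/2\ge2R$, counting both signs gives $\Pr[|\Sigma|\ge2R]\ge16^{-r}$.
\end{proof}

Measurements of depth zero and one are products over blocks of at most one and two qubits, respectively. We allow any bounded block size and any positive operator-valued measure (POVM) on each block.

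\begin{theorem}\label{thm:lower}
Let $6\le L\le n$. Suppose that a global protocol measures each of $N$ copies with a product of POVMs on blocks of at most $\ell$ qubits, where the partition may change between copies. Suppose that for every $\rho$ and every single pair $j\ne k$, the record yields an estimate of $\rho_{jk}$ within $\epsilon$ with probability at least $2/3$. Then
\[
\ln N=\Omega(n^{1/2}L^{1/2})\quad\text{if }\ell=1,\qquad
\ln N=\Omega_\ell(n^{1/3}L^{2/3})\quad\text{for every }\ell.
\]
\end{theorem}

\begin{proof}
All constants in this proof depend only on $\ell$. Put $r=\lfloor L/6\rfloor$, so that $16^{-r}/4>2\epsilon$. If $n/r$ is bounded by a constant, Eq.~\eqref{eq:trivial} proves the claim. We therefore assume that $n/r$ is large. The parameters $p\in[2/n,1/4]$ and $\theta_0$ are chosen in step (4).

\textit{(1) The hard states.} Draw $j$ uniformly. Let $D$ contain each qubit independently with probability $p$, and put $k=j+D$. The event $\mathcal G=\{1\le|D|\le2pn\}$ has probability at least $1/2-e^{-2}>1/3$.

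On $\mathcal G$, put $m=n-|D|\ge n/2$ and take $\nu$ from Lemma~\ref{lem:moments}. For strings $u$ supported outside $D$, define
\[
b_\theta(u)=\theta^{|u|}(1-\theta)^{m-|u|},\qquad \mu(u)=\int b_\theta(u)\,d\nu(\theta).
\]
Then $\sum_u|\mu(u)|\le1$ and $\mu(0)>2\epsilon$. Consider the states
\[
\rho^\pm=\sum_u|\mu(u)|\,|\psi_u^\pm\rangle\langle\psi_u^\pm|+\Big(1-\sum_u|\mu(u)|\Big)\frac Id,\qquad
|\psi_u^\pm\rangle=\frac{|j+u\rangle\pm\operatorname{sgn}\mu(u)\,|k+u\rangle}{\sqrt2}.
\]
They have $\rho^\pm_{jk}=\pm\mu(0)/2$. Their measurement records must therefore have total variation distance at least $1/3$.

Fix one product POVM $\{E_o\}$. On one copy, the distance between the two outcome distributions is at most
\[
\Delta=\Big\|\int F(\theta)\,d\nu(\theta)\Big\|_1,\qquad F_o(\theta)=\sum_ub_\theta(u)\langle k+u|E_o|j+u\rangle,
\]
where $\|F\|_1=\sum_o|F_o|$. For a block $B$, let $P^B_y$ be its outcome distribution on the basis state $|y\rangle$. Define
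\[
H_B=\max_{|y+y'|=1}\sum_o\Big(\sqrt{P^B_y(o)}-\sqrt{P^B_{y'}(o)}\Big)^2,\qquad T=\sum_BH_B.
\]
The number $T$ measures how much the POVM reveals about computational-basis bits. It does not depend on $j$ or $D$.

\textit{(2) Large $T$ damps the coherence.} Positivity of the POVM elements gives
\begin{equation}\label{eq:overlap}
\sum_o|\langle y'|E^B_o|y\rangle|\le\omega_B(y,y'):=\sum_o\sqrt{P^B_y(o)P^B_{y'}(o)}\le1.
\end{equation}
For $\theta\in[0,1]$, the weights $b_\theta$ form a probability distribution. For fixed $D$ and $u$, the string $j+u$ is uniform. Therefore
\[
\E[\Delta\mathbf 1_{\mathcal G}]\le\prod_B\E\,\omega_B(j_B,j_B+D_B).
\]
With probability at least $2^{1-\ell}p(3/4)^{\ell-1}$, the pair $\{j_B,j_B+D_B\}$ attains the maximum defining $H_B$. In that case $\omega_B=1-H_B/2$. It follows that
\begin{equation}\label{eq:largeT}
\E[\Delta\mathbf 1_{\mathcal G}]\le\exp(-3^{-\ell}pT).
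\end{equation}

\textit{(3) Small $T$ cannot resolve the high moments.} The vector $F(\theta)$ is a tensor product of vectors $F^B(\theta)$, defined in the same way on each block. We bound them for complex $\theta$ with $|\theta|\le1$.

If $B$ meets $D$, Eq.~\eqref{eq:overlap} gives
\[
\|F^B(\theta)\|_1\le(|\theta|+|1-\theta|)^{|B\setminus D|}\le e^{2(\ell-1)|\theta|}.
\]
On $\mathcal G$ there are at most $2pn$ such blocks.

If $B$ avoids $D$, write $F^B_o=P_o+\zeta_o$, where $P_o=P^B_{j_B}(o)$ and
\[
\zeta_o=\sum_{u\ne0}\theta^{|u|}(1-\theta)^{|B|-|u|}\big(P^B_{j_B+u}(o)-P_o\big).
\]
Note that $\sum_o\zeta_o=0$. Let $P'_o$ be the value of $P^B_{j_B+u}(o)$ farthest from $P_o$, so that $|\zeta_o|\le C|\theta|\,|P'_o-P_o|$. Then
\[
|P_o+\zeta_o|-P_o-\operatorname{Re}\zeta_o\le\min\Big\{2|\zeta_o|,\frac{|\zeta_o|^2}{2P_o}\Big\}\le C'|\theta|\big(\sqrt{P'_o}-\sqrt{P_o}\big)^2.
\]
For the last inequality, use $|P'_o-P_o|\le3(\sqrt{P'_o}-\sqrt{P_o})^2$ when $P'_o\ge4P_o$, and $(P'_o-P_o)^2\le9P_o(\sqrt{P'_o}-\sqrt{P_o})^2$ otherwise.

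For each $u$, the triangle inequality along at most $\ell$ bit flips gives $\sum_o\big(\sqrt{P^B_{j_B+u}(o)}-\sqrt{P_o}\big)^2\le\ell^2H_B$. Summing the preceding display over $o$ thus yields $\|F^B(\theta)\|_1\le1+C'2^\ell\ell^2|\theta|H_B$. Multiplying over all blocks, on $\mathcal G$ we obtain
\[
\|F(\theta)\|_1\le\exp\big(C_1|\theta|\,[T+(\ell-1)pn]\big).
\]

Cauchy's formula on the circle $|\theta|=2\theta_0$ bounds the $i$th Taylor coefficient of $F$ by $(2\theta_0)^{-i}$ times the maximum of $\|F\|_1$ there. The measure $\nu$ is supported on $[0,\theta_0]$ and annihilates the terms with $i\le R$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:smallT}
\Delta\le2^{-R}\exp\big(2C_1\theta_0\,[T+(\ell-1)pn]\big).
\end{equation}

\textit{(4) Choice of parameters.} Set
\[
(p,T_0)=\begin{cases}\big(\tfrac14,\ (rn)^{1/2}\big),&\ell=1,\\[2pt]\big(\tfrac14(r/n)^{1/3},\ r^{1/3}n^{2/3}\big),&\ell\ge2,\end{cases}
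\qquad \Phi=\frac{rn}{T_0},\qquad \theta_0=\frac{a^2\Phi}{T_0},
\]
where $a>0$ is a small constant. In both cases $pT_0=\Phi/4$ and $(\ell-1)pn\le(\ell-1)T_0$. Also $\theta_0T_0=a^2\Phi$ and $R=\lfloor a\Phi/12\rfloor$. For $a\le1/2$ and $n/r$ large enough, the hypotheses of Lemma~\ref{lem:moments} hold and $pn\ge2$.

If $T\ge T_0$, use Eq.~\eqref{eq:largeT}. Otherwise Eq.~\eqref{eq:smallT} gives
\[
\Delta\le2\exp\Big[-\Big(\frac{a\ln2}{12}-2C_1\ell a^2\Big)\Phi\Big].
\]
Fix $a$ so that the inner bracket is positive. Then every product POVM satisfies $\E[\Delta\mathbf 1_{\mathcal G}]\le2e^{-c_1\Phi}$ for a constant $c_1>0$.

The settings are independent of $(j,D)$. Given the settings, total variation distance is subadditive over the $N$ copies. Averaging over the settings and over $(j,D)$ gives $1/9\le2Ne^{-c_1\Phi}$. Together with $\ln N\ge6$ from Eq.~\eqref{eq:trivial}, this implies $\ln N=\Omega(\Phi)$. Since $r\ge L/12$, the theorem follows.
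\end{proof}

\subsection{Matching Upper Bounds}

Standard local Pauli shadows have second moment $(3/2)^n$ for an element that flips every qubit. To do better, we generate sparse random strings $z$ and extrapolate to density $1/2$. The extrapolation lemma is of the type used in population recovery~\cite{moitra,de,polyanskiy}; we include a proof.

\begin{lemma}\label{lem:extrapolate}
For $0<q\le1$, there is a signed measure $\kappa$ on $[0,q/2]$ with $\|\kappa\|\le e^{4L/q}$ and
\[
\Big|\int(1-2s)^i\,d\kappa(s)-\delta_{i,0}\Big|\le\epsilon/4\qquad(0\le i\le n).
\]
\end{lemma}

\begin{proof}
For $q=1$, take a point mass at $1/2$. Otherwise let $I=[1-q,1]$. In the unit disk slit along $I$, the harmonic measure of $I$ at the origin is $\frac2\pi\arcsin\frac{q}{2-q}\ge q/\pi$~\cite{ransford}.

Let $g(x)=\sum_{i\le n}g_ix^i$ be a real polynomial with $\sum_i|g_i|\le1$. Then $|g|\le1$ on the disk, and subharmonicity of $\ln|g|$ gives $|g_0|\le(\max_I|g|)^{q/\pi}$. Put $\eta=\epsilon/4$, and distinguish whether $\max_I|g|$ is below or above $\eta^{\pi/q}$. By homogeneity, every real $g$ of degree at most $n$ satisfies
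\[
|g_0|\le\eta\sum_i|g_i|+\eta^{-\pi/q}\max_I|g|.
\]
By the Hahn--Banach and Riesz theorems, the functional $g\mapsto g_0$ equals $\sum_ie_ig_i+\int g(1-2s)\,d\kappa(s)$, with $|e_i|\le\eta$ and $\|\kappa\|\le\eta^{-\pi/q}\le e^{4L/q}$. Apply this identity to monomials.
\end{proof}

\begin{theorem}\label{thm:upper}
For $6\le L\le n$, we have $\ln N_0(n,\epsilon)=O(n^{1/2}L^{1/2})$ and $\ln N_1(n,\epsilon)=O(n^{1/3}L^{2/3})$.
\end{theorem}

\begin{proof}
Factors polynomial in $n$ and $1/\epsilon$ are absorbed by both bounds. By Lemma~\ref{lem:pauli} with $K=4^n$, it is enough to give each target an estimator with bias at most $\epsilon/2$ and with $\ln|W|$ bounded by the stated exponent. Write $w=|D|$ and $m=n-w$.

\textit{(1) No entangling gates.} Draw $s$ from $|\kappa|/\|\kappa\|$. Measure each qubit independently in the $Z$, $X$ or $Y$ basis, with probabilities $s$, $(1-s)/2$ and $(1-s)/2$. Set $W=0$ if a qubit of $D$ is measured in the $Z$ basis. Otherwise set $W=\pm\|\kappa\|(1-s)^{-w}$, with the sign of $\kappa$ at $s$. Let $z$ mark the $Y$ measurements inside $D$ and the $Z$ measurements outside $D$.

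Then $\varphi(u)=0$ if $u$ meets $D$, and $\varphi(u)=\int(1-2s)^{|u|}d\kappa$ otherwise. The bias is at most $\epsilon/4$, and
\begin{equation}\label{eq:zero}
|W|\le\exp(4L/q+qw).
\end{equation}
Taking $q=\sqrt{L/n}$ proves the first bound.

\textit{(2) One layer.} Take $q=(L/n)^{1/3}$ and $\Phi=L/q=q^2n=n^{1/3}L^{2/3}$. Measure half of the copies as in part (1). By Eq.~\eqref{eq:zero}, these serve every target with $w\le10qn$. From now on let $w>10qn\ge10\Phi$.

For the other copies, order the qubits at random and draw $h$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$. Apply $CZ$ to the first $h$ disjoint consecutive pairs, apply $S$ to each qubit with probability $1/2$, and measure in the $X$ basis. This circuit is some $P_A$, so we take $z=AD$. On $D$, the string $z$ is uniform and independent of its restriction $z'$ to the other $m$ qubits. The string $z'$ marks the qubits joined by a gate to $D$. By symmetry, it is uniform given its weight.

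Let $\Xi$ be the weight of $z'$ at $h=\lfloor n/2\rfloor$. Increasing $h$ by one increases the weight by zero or one, so
\begin{equation}\label{eq:matching}
\Pr[|z'|=i]\ge\Pr[\Xi\ge i]/n.
\end{equation}

Suppose first that $m\le10\Phi$, so that $m\le w$. Reveal the partners of the qubits outside $D$ one at a time. After $i$ partners in $D$, the next is in $D$ with probability at least $(w-i)/(n-2i)\ge1/2$. Hence $\Pr[\Xi=m]\ge2^{-m}$. The weight $W=2^{-m}/\Pr[z']$ gives zero bias, and Eq.~\eqref{eq:matching} gives $|W|\le n2^m$.

Suppose now that $m>10\Phi$, and put $\xi=wm/n$. Then $\xi\ge\min\{w,m\}/2\ge5\Phi$ and $\xi\ge10qm$. Each pair of qubits is matched with probability at least $1/n$, so $\E\Xi\ge\xi$. Since $\E\Xi\le i-1+n\Pr[\Xi\ge i]$, Eq.~\eqref{eq:matching} gives $\Pr[|z'|=i]\ge n^{-2}$ for all $i\le\xi$. Define
\[
W=\frac{1}{\Pr[z']}\int s^{|z'|}(1-s)^{m-|z'|}\,d\kappa(s)\quad\text{if }|z'|\le\xi,
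\]
and $W=0$ otherwise. Then $|W|\le n^2e^{4\Phi}$. The function $\varphi$ differs from the one in part (1) only through the truncation. By the Chernoff bound, the difference is at most
\[
\|\kappa\|\Pr[\mathrm{Bin}(m,q/2)>\xi]\le e^{4\Phi}\Big(\frac{emq}{2\xi}\Big)^{\xi}\le e^{4\Phi}(e/20)^{5\Phi}\le e^{-5\Phi}\le\epsilon/4.
\]
The total bias is at most $\epsilon/2$, which completes the proof.
\end{proof}

\begin{remark}
The lower bounds concern settings fixed in advance. With one round of feedback, one can first find the set $\mathcal S$ in the proof of Theorem~\ref{thm:two} and then measure each element of $\mathcal S\times\mathcal S$ as in Ref.~\cite{lee}. This uses $\mathrm{poly}(1/\epsilon)$ copies and no entangling gates. By Theorem~\ref{thm:lower}, removing that round raises the cost at fixed $\epsilon$ from a constant to $e^{\Omega(\sqrt n)}$.
\end{remark}

\subsection{Comparing Direct Estimation with General Shadow Tomography}\label{sec:compare}

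Reference~\cite{wang} obtains matrix elements from a guarantee that holds for all rank-one observables. A standard light-cone argument shows that this route is closed at constant depth.

\begin{theorem}\label{thm:fidelity}
Fix $t$. A global depth-$t$ protocol that estimates the fidelity with an arbitrary pure target to error $1/3$, with probability at least $2/3$, needs $e^{\Omega_t(n)}$ copies as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $|\psi\rangle$ and $|\psi'\rangle$ be product states whose first qubits are $|0\rangle$ and $|1\rangle$, and whose other qubits are independent and Haar random. The protocol must distinguish the orthogonal states $(|\psi\rangle\pm|\psi'\rangle)/\sqrt2$.

Fix a circuit $U$. As in Eq.~\eqref{eq:overlap}, the one-copy distance is at most $\sum_o\sqrt{P_\psi(o)P_{\psi'}(o)}$. This overlap can only increase when output bits are discarded. Each $U^\dagger Z_iU$ acts on at most $2^t$ qubits, and each qubit lies in at most $2^t$ of these supports. We can therefore keep at least $n/4^t-1$ outputs whose supports are disjoint and avoid the first qubit. These outputs are independent on product inputs.

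An output with means $f$ and $f'$ on the two inputs has overlap at most $1-(f-f')^2/8$. The Pauli expansion of $U^\dagger Z_iU$ gives $\E f=0$ and $\E f^2\ge3^{-2^t}$. The expected one-copy distance is thus at most $(1-3^{-2^t}/4)^{n/4^t-1}$. Subadditivity over the copies finishes the proof.
\end{proof}

\begin{remark}
A fixed number of ancilla-free diagonal Clifford layers is also insufficient. After $t$ such layers and $X$ readout, the only measured Pauli string that flips just the first qubit has weight at most $t+1$. Even with computational-basis data, these circuits cannot distinguish the states $2^{-t-2}(I\pm X_1Z_2\cdots Z_{t+2})\otimes|0\cdots0\rangle\langle0\cdots0|$. They therefore cannot reach any accuracy $\epsilon<2^{-t-2}$.
\end{remark}

\section{Conclusion}

Estimating arbitrary density matrix elements from one reusable dataset has a sharp depth threshold. With zero or one layer of entangling gates, the sample complexity is superpolynomial in the number of qubits, and we have determined its logarithm up to a constant factor. With two layers, it is independent of the number of qubits and within logarithmic factors of what any measurement can achieve. The $O(n^2)$-gate circuits of DMP-ST can thus be replaced by at most $n-1$ two-qubit gates acting in two steps.

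Our analysis assumes ideal gates and does not optimize constants. It remains open whether the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:two} is necessary at depth two, and whether the depth in Theorem~\ref{thm:line} must grow as $\epsilon\to0$.

\end{document}
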